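# A Short Proof that Feasible Points Generate Robust Controlled Invariants for Continuous-time Monotone Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns open-loop robust controlled invariance for well-posed continuous-time systems that are monotone in the state and the disturbance. For a lower-closed safe set and an interval of disturbances, Wafo Wembe and Saoud showed that a feasible point generates a robust controlled invariant, namely the lower closure of a finite-time reachable tube. We prove their theorem directly from the definitions, by applying one comparison inequality three times. The proof requires no auxiliary lemma, no reduction to maximal states and no period-by-period analysis of the dynamics. Of the disturbance set it uses only the existence of a greatest element, and a planar example shows that this hypothesis cannot be dropped.

## 1. INTRODUCTION

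A robust controlled invariant is a set of safe states in which a suitable control can hold a system forever, whatever the disturbance. Such sets are a standard tool in constrained control (Blanchini and Miani, 2008). Although their definition involves an infinite horizon, for monotone systems (Smith, 1995; Angeli and Sontag, 2003) a finite piece of trajectory can certify one.

Wafo Wembe and Saoud (2024) call a state *feasible* if some input keeps it safe until a time $T>0$ at which every reachable state lies below a state reachable earlier. Their Theorem 6, on which their algorithm rests, treats state monotone systems with a lower-closed safe set and an interval of disturbances. It asserts that the states below the reachable tube over $[0,T]$ form a robust controlled invariant.

We give a simpler proof of this theorem. The worst-case trajectory $y$ satisfies $y(T)\le y(s)$ for some $s<T$. If the input is made to loop over $[s,T)$, its entire future at time $T$ coincides with its entire future at time $s$. One use of monotonicity then gives $y(T+t)\le y(s+t)$ for all $t\ge0$, and invariance follows.

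**Related work:** The discrete-time antecedent of the theorem is Lemma 1 of Sadraddini and Belta (2016), which Saoud and Arcak (2024) extended to wider classes of systems. Galarza-Jimenez et al. (2026) also build invariant sets from the states dominated by a discrete-time trajectory. In discrete time, invariance under feedback can be checked over a single step. The continuous-time, open-loop statement calls for an input defined for all time, and the only earlier proof of it that we know is that of Wafo Wembe and Saoud (2024).

Our ingredients are known. The looping input is the one used in that proof, and repeated input sequences already appear in Sadraddini and Belta (2016). Comparing an orbit with its own translate is the first step of the classical convergence criterion for monotone semiflows (Smith, 1995, Chapter 1). Sadraddini and Belta (2016, Lemma 2) use its discrete-time form to obtain limit cycles. Our contribution is to organize the invariance proof around this comparison, which makes the other machinery unnecessary.

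Sections 2 and 3 fix the setting. Section 4 states the results and compares the two proofs, and Section 5 gives two examples. Complete proofs are in Appendix A.

## 2. PRELIMINARIES

### 2.1 Notation

We write $Y^{\mathbb R}$ for the set of signals $\mathbb R_{\ge0}\to Y$, and we identify a constant signal with its value. The shift of a signal $\mathbf u$ by $a\ge0$ is
$$\mathbf u^a(t)=\mathbf u(a+t).$$
Wafo Wembe and Saoud (2024) admit all maps as signals. Except in Remark 1, one may equally restrict to measurable locally bounded maps, or to piecewise continuous maps.

### 2.2 Partial orders

All partial orders are written $\le$, and signals are ordered pointwise. For a subset $A$ of a partially ordered set, let
$${\downarrow}A=\{z\mid z\le a\text{ for some }a\in A\},$$
and define ${\uparrow}A$ symmetrically. We call $A$ *lower closed* if ${\downarrow}A=A$. The sets of its maximal and minimal elements are $\max(A)$ and $\min(A)$. A *greatest element* of $A$ is a point of $A$ lying above all of $A$.

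### 2.3 Continuous-time control systems

Let $\Sigma$ be the system
$$\dot x=f(x,u,d),\tag{1}$$
with state $x\in\mathcal X$, control $u\in\mathcal U$ and disturbance $d\in\mathcal D$.

**Assumption 1.** Every initial state $x$ and every pair of signals $\mathbf u,\mathbf d$ determine exactly one solution $\Phi(\cdot,x,\mathbf u,\mathbf d)$ of (1) on $\mathbb R_{\ge0}$.

This is also the standing assumption of Wafo Wembe and Saoud (2024). Solutions can be shifted and concatenated, so uniqueness has the two usual consequences. The state at time $t$ depends on the inputs only through their restrictions to $[0,t)$, and
$$\Phi(a+t,x,\mathbf u,\mathbf d)=\Phi\big(t,\Phi(a,x,\mathbf u,\mathbf d),\mathbf u^a,\mathbf d^a\big),\qquad a,t\ge0.\tag{2}$$

## 3. MONOTONE SYSTEMS AND INVARIANCE

The definitions in this section and the next follow Wafo Wembe and Saoud (2024).

### 3.1 Monotone systems

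**Definition 1.** Let $\mathcal X$ and $\mathcal D$ be partially ordered. We call $\Sigma$ *state monotone* (SM) if
$$\Phi(t,x',\mathbf u',\mathbf d')\le\Phi(t,x,\mathbf u,\mathbf d)\quad\text{for all }t\ge0$$
whenever $x'\le x$, $\mathbf d'\le\mathbf d$ and $\mathbf u'=\mathbf u$. We call it *control-state monotone* (CSM) if $\mathcal U$ is also partially ordered and $\mathbf u'=\mathbf u$ can be relaxed to $\mathbf u'\le\mathbf u$.

### 3.2 Robust controlled invariants

Fix constraint sets $X\subseteq\mathcal X$, $U\subseteq\mathcal U$ and $D\subseteq\mathcal D$, and put
$$\Phi(t,x,\mathbf u,D)=\{\Phi(t,x,\mathbf u,\mathbf d)\mid\mathbf d\in D^{\mathbb R}\}.$$

**Definition 2.** A set $K\subseteq X$ is a *robust controlled invariant* for $(X,U,D)$ if each $x\in K$ admits an input $\mathbf u\in U^{\mathbb R}$ with $\Phi(t,x,\mathbf u,D)\subseteq K$ for all $t\ge0$.

The union of all such sets is the maximal one, which we denote by $K^*(U,D)$.

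## 4. STRUCTURE AND CONSTRUCTION OF ROBUST CONTROLLED INVARIANTS

### 4.1 Structural properties

We first record the structural properties found by Wafo Wembe and Saoud (2024, Theorem 3), with their hypotheses in the order-theoretic form in which they are used. These properties explain why one looks for lower-closed invariants and tests only maximal disturbances. The appendix merges the original arguments into one. The proof of the main theorem does not use them.

**Proposition 1.** *Let $\Sigma$ be SM and $X$ be lower closed.*

*(i) The lower closure of a robust controlled invariant is again one. In particular, $K^*(U,D)$ is lower closed.*

*(ii) If every signal in $D^{\mathbb R}$ lies below one in $\max(D)^{\mathbb R}$, then $K^*(U,D)=K^*(U,\max(D))$.*

*(iii) If $\Sigma$ is CSM and every signal in $U^{\mathbb R}$ lies above one in $\min(U)^{\mathbb R}$, then $K^*(U,D)=K^*(\min(U),D)$.*

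*Under both hypotheses, $K^*(U,D)=K^*(\min(U),\max(D))$.*

**Remark 1.** The original version of (ii) assumes that $D$ is closed and that $D\subseteq{\downarrow}B$ for some compact $B$. This implies our hypothesis when all maps are signals and the order is induced by a closed pointed convex cone in $\mathbb R^p$. Indeed, take a linear form $\ell$ with $\ell(c)\ge\|c\|$ on the cone. For $d\in D$, every point $z$ of the closed set $D\cap{\uparrow}\{d\}$ satisfies $\|z-d\|\le\max_B\ell-\ell(d)$. Hence $\ell$ attains its maximum on that set, and any maximizer is a point of $\max(D)$ above $d$. Choose such a point at each time. Item (iii) is symmetric.

### 4.2 Feasibility and invariance

**Definition 3.** A point $x_0\in X$ is *feasible* for $(X,U,D)$, with *witness* $(\mathbf u,T)$, if $\mathbf u\in U^{\mathbb R}$, $T>0$,
$$\Phi(t,x_0,\mathbf u,D)\subseteq X\quad\text{for }0\le t<T,\tag{3}$$
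and
$$\Phi(T,x_0,\mathbf u,D)\subseteq{\downarrow}\bigcup_{0\le t<T}\Phi(t,x_0,\mathbf u,D).\tag{4}$$

**Remark 2.** The original definition prints $\mathcal U$ as the range of $\mathbf u$, whereas the original proof uses $U$. The latter is the necessary reading. For $\dot x=u$, $X=(-\infty,0]$ and $U=\{1\}$, the inadmissible input $0$ would make every point of $X$ feasible, although no nonempty invariant exists.

We can now state the main theorem.

**Theorem 2** (Wafo Wembe and Saoud, 2024, Theorem 6). *Let $\Sigma$ be SM and $X$ be lower closed. Suppose that $D$ has a greatest element $d_{\max}$, as is the case when $D=[d_{\min},d_{\max}]$. If $x_0$ is feasible for $(X,U,D)$ with witness $(\mathbf u,T)$, then*
$$K={\downarrow}\bigcup_{0\le t\le T}\Phi(t,x_0,\mathbf u,D)\tag{5}$$
*is a robust controlled invariant for $(X,U,D)$.*

The original statement takes $D$ to be an interval and asserts the conclusion for some pair $(\mathbf u,T)$, so it is contained in Theorem 2.

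The proof rests on one fact: a state below the worst-case trajectory stays below it when given the same remaining input. We apply this fact to the initial state, then to the trajectory's own state at time $T$, and finally to an arbitrary state of $K$.

The table below shows what this saves. Its numbering is that of Wafo Wembe and Saoud (2024).

| Original proof | Present proof |
|---|---|
| Transfers feasibility from $D$ to $\max(D)$ through Proposition 1, Lemma 2 and Proposition 5 | Observes that each reachable set has a greatest element |
| Compares trajectories on the first repeated period, then restarts the comparison on later periods, using a maximal index and a contradiction | Makes one comparison, valid on the whole half-line, and then uses only transitivity of $\le$ |
| Concludes through Proposition 4, a criterion on the maximal elements of a closed set | Checks Definition 2 directly, with no closedness and no maximal states |

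## 5. EXAMPLES

Both examples use the CSM system $\dot x=u+d$ on $\mathbb R^2$, with the componentwise order and measurable locally bounded signals.

**Two buffers sharing a server.** Take
$$X=(-\infty,1]^2,\qquad U=\{(-2,0),(0,-2)\},\qquad D=[0,1]^2.$$
Start from $x_0=(1,0)$, and apply $(-2,0)$ on $[0,1)$ and $(0,-2)$ on $[1,2)$. Under $d_{\max}=(1,1)$, the state travels along a segment to $(0,1)$ and returns to $x_0$ at time $T=2$. Thus $x_0$ is feasible, and Theorem 2 yields the robust controlled invariant
$$K=\{x\mid x_1\le1,\ x_2\le1,\ x_1+x_2\le1\}.$$
Switching is essential here. Under $d_{\max}$ and a constant control, one coordinate grows without bound.

**A disturbance set with no greatest element.** Put $e=(1,-1)$ and take
$$X=(-\infty,2]^2,\qquad U=\{re: |r|\le2\pi\},\qquad D=\{re: |r|\le1\}.$$
For $\mathbf u(t)=2\pi\cos(2\pi t)\,e$, we have
$$\Phi(t,0,\mathbf u,D)=\{re: |r-\sin 2\pi t|\le t\}.$$
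These sets lie in $X$ for $t<1$. At $T=1$ the reachable set is $\{re:|r|\le1\}$, and each of its points equals $\sin(2\pi t)\,e$ for some $t\in[0,1)$. Hence the origin is feasible.

Now fix any initial state $x$ and any input, and let $x^\pm(t)$ be the trajectories under the constant disturbances $\pm e$. Since $u_1+u_2=0$ on $U$,
$$x_1^+(t)+x_2^-(t)=x_1+x_2+2t.$$
This sum eventually exceeds $4$, so one of the two trajectories leaves $X$. Therefore $K^*(U,D)=\emptyset$. The hypothesis on $D$ in Theorem 2 cannot be dropped, even for a linear CSM system with compact convex $U$ and $D$.

## 6. CONCLUSION

For SM systems with a lower-closed safe set and a greatest disturbance, we derived robust controlled invariance from feasibility by comparing the worst-case trajectory with its own translate. The argument uses only causality, the flow identity (2) and order preservation. Without a greatest disturbance, a feasible point may exist even though every open-loop robust controlled invariant is empty.

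## REFERENCES

Angeli, D. and Sontag, E.D. (2003). Monotone control systems. *IEEE Transactions on Automatic Control*, 48(10), 1684–1698.

Blanchini, F. and Miani, S. (2008). *Set-Theoretic Methods in Control*. Birkhäuser.

Galarza-Jimenez, F., Zamani, M., and Jafarpour, S. (2026). Trajectory-based safety of monotone systems: Verification and control synthesis. arXiv:2605.16660.

Sadraddini, S. and Belta, C. (2016). Safety control of monotone systems with bounded uncertainties. In *IEEE Conference on Decision and Control*. arXiv:1603.07419.

Saoud, A. and Arcak, M. (2024). Characterization, verification and computation of robust controlled invariants for monotone dynamical systems. *Mathematics of Control, Signals, and Systems*, 36, 71–100.

Smith, H.L. (1995). *Monotone Dynamical Systems: An Introduction to the Theory of Competitive and Cooperative Systems*. Mathematical Surveys and Monographs 41, American Mathematical Society.

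Wafo Wembe, E.J. and Saoud, A. (2024). On robust controlled invariants for continuous-time monotone systems. arXiv:2405.14920.

## Appendix A. PROOFS

**Proof of Proposition 1:**

Let $K$ be a robust controlled invariant for $(X,U,D)$, and let $U'$ and $D'$ satisfy the following:

- every signal with values in $D'$ lies below one with values in $D$;
- either $U'=U$, or $\Sigma$ is CSM and every signal with values in $U$ lies above one with values in $U'$.

Given $x'\le x\in K$, take the input $\mathbf u$ that Definition 2 provides for $x$. Put $\mathbf u'=\mathbf u$ if $U'=U$, and otherwise choose $\mathbf u'\le\mathbf u$ with values in $U'$. Each signal $\mathbf d'$ with values in $D'$ lies below some $\mathbf d\in D^{\mathbb R}$, so
$$\Phi(t,x',\mathbf u',\mathbf d')\le\Phi(t,x,\mathbf u,\mathbf d)\in K\qquad\text{for all }t\ge0.$$
Thus ${\downarrow}K\subseteq X$ is a robust controlled invariant for $(X,U',D')$. In particular, $K^*(U,D)\subseteq K^*(U',D')$.

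Leaving both sets unchanged gives (i). Passing from $D$ to $\max(D)$ and back gives (ii). Passing from $U$ to $\min(U)$ and back gives (iii). The last assertion follows by applying (ii) and then (iii). ∎

**Proof of Theorem 2:**

Put $y(t)=\Phi(t,x_0,\mathbf u,d_{\max})$. By (2), $y(a+t)=\Phi(t,y(a),\mathbf u^a,d_{\max})$. Hence, whatever the input $\mathbf u$, state monotonicity gives
$$x\le y(a)\quad\Longrightarrow\quad\Phi(t,x,\mathbf u^a,\mathbf d)\le y(a+t)\tag{$*$}$$
for all $a,t\ge0$ and $\mathbf d\in D^{\mathbb R}$.

*Step 1: apply $(*)$ to $x=x_0$.* With $a=0$, it shows that $y(t)$ is the greatest element of $\Phi(t,x_0,\mathbf u,D)$. So (4) gives $y(T)\le y(s)$ for some $s\in[0,T)$. By (5), (3) and the lower-closedness of $X$,
$$K={\downarrow}\{y(t)\mid0\le t<T\}\subseteq X.$$

*Step 2: apply $(*)$ to $x=y(T)$.* Neither $K$ nor the restriction of $y$ to $[0,T]$ depends on the values of $\mathbf u$ on $[T,\infty)$. We may therefore assume that $\mathbf u$ repeats its segment on $[s,T)$ forever, so that $\mathbf u^T=\mathbf u^s$. With $a=s$ we obtain
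$$y(T+t)=\Phi(t,y(T),\mathbf u^s,d_{\max})\le y(s+t)\qquad\text{for all }t\ge0.$$
That is, $y(r)\le y(r-(T-s))$ whenever $r\ge T$. Finitely many subtractions of $T-s$ bring any such $r$ into $[s,T)$, so $y(r)\in K$ for all $r\ge0$.

*Step 3: apply $(*)$ to any $x\in K$.* Choose $a$ with $x\le y(a)$. The input $\mathbf u^a\in U^{\mathbb R}$ satisfies
$$\Phi(t,x,\mathbf u^a,\mathbf d)\le y(a+t)\in K\qquad\text{for all }t\ge0,\ \mathbf d\in D^{\mathbb R}.$$
Since $K$ is lower closed, $\Phi(t,x,\mathbf u^a,D)\subseteq K$ for all $t\ge0$. ∎
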